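# Undecidability of Inclusion for 3-Letter Rigid Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer showed that rigid classical categorial grammars over two letters can be learned from strings in linear time, by an algorithm which finds the grammars consistent with a sample and, when their languages are nested, selects the smallest. We show that the comparison of languages becomes impossible with one more letter. Language inclusion is decidable for 2-letter rigid grammars but undecidable for 3-letter rigid grammars, even when the containing grammar is fixed and the other language is regular. Consequently, the strings needed to make a language the least 3-letter rigid language containing a sample have no computable length bound in terms of its grammar. The same construction shows that, if factoring Blum integers is hard, 3-letter rigid grammars cannot be PAC-learned in polynomial time from labeled strings, whatever efficiently evaluable hypotheses the learner uses.

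## 1 Introduction

A classical categorial grammar is *rigid* if it gives each letter a single type. Kanazawa [8] proved that the rigid languages over any fixed alphabet have finite elasticity and are identifiable in the limit from positive strings. Costa Florêncio [4] showed that consistent learning of rigid grammars from strings is NP-hard. For two letters, Seginer [11] gave a linear time learner. From two or more strings it determines all consistent grammars, and when their languages contain one another it returns the minimal one. He remarked that three letters give a more complex class, to which his methods do not readily extend.

We show that two parts of this picture fail for three letters, whichever method is used. The first is the comparison of hypotheses. There is a fixed 3-letter rigid grammar $H$ for which it is undecidable whether a given 3-letter rigid grammar $G$ satisfies $L(G)\subseteq L(H)$. We also prove that inclusion is decidable for two letters, so the number three is optimal. It follows that no algorithm can confirm, in every case where it is true, that a grammar generates the least 3-letter rigid language containing a sample.

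The second is efficiency. Predicting membership in 3-letter rigid languages from random labeled strings is at least as hard as predicting finite automata, and is therefore intractable under the cryptographic assumptions of Kearns and Valiant [9]. Unlike hardness of finding a consistent grammar, this applies also to learners whose hypotheses are not rigid grammars.

The closest earlier construction is that of Vishnikin and Okhotin [12]. They encode every context-free language homomorphically in a rigid grammar, by letting a string of letters stand for a choice among several types. We use this idea too. In their construction the alphabet and the encoding depend on the simulated grammar, and the distinguished type is not primitive. Here the encoding must use three letters and meet two further requirements. For prediction, it must be independent of the rules being simulated. For inclusion, a sufficiently large set of encoded strings must itself be a rigid language over the same three letters, which leaves no spare letter to act as the head of a code word.

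In Sect. 2 we represent the derivations of certain 3-letter grammars by walks. In Sect. 3 we use these walks to simulate context-free grammars. Section 4 derives the lower bounds and treats the case of two letters. Standard facts about context-free languages can be found in [7].

## 2 A Walk Representation for Derivations

We use the notation of [11]. Types are built from primitive types, one of which is the distinguished type $t$. A string of type $T/R$ followed by a string of type $R$ has type $T$. So does a string of type $L$ followed by a string of type $L\backslash T$. The language $L(G)$ consists of the strings of type $t$. We abbreviate

$$\langle L_1\dots L_i;\ R_1\dots R_j;\ T\rangle=(L_i\backslash(\cdots(L_1\backslash T)))/R_j/\cdots/R_1 ,$$

where $/$ associates to the left. A string of this type, placed between strings of types $L_1\dots L_i$ and $R_1\dots R_j$, gives a string of type $T$.

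The *functor path* of a letter is the sequence of types obtained from its type by removing one argument at a time. Every string which has a type is obtained by applying a letter to arguments along its functor path. Two paths which share a type share all later types.

### 2.1 Grammars with Checked Slots

Let $N\ge1$, and let $\Theta$ be a set of nonzero integers in $[-N,N]$. Put $S_d=aS$ for $d\in\Theta$ and $S_d=S$ otherwise. Consider the context-free grammar

$$S\to c\ \mid\ aS\ \mid\ S_0S_1\cdots S_N\ b\ S_{-N}\cdots S_{-1}S_0 .$$

Its language is generated by a rigid grammar $G(N,\Theta)$. Assign $t$ to $c$ and $t/t$ to $a$. Assign to $b$ the type $\langle\,\cdot\,;\,\cdot\,;t\rangle$ whose argument lists spell the two sides of the last rule, with $t$ for $S$ and $t/t$ for $a$. The path of $b$ ends in $t\backslash t,\ t$. Hence the three paths meet only at $t$, and $a$ is the only string of type $t/t$.

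We use only strings in $(a^*c\cup b)^*$. An occurrence of $c$ is *bare* if it is not immediately preceded by $a$. A *tree* is a derivation tree for the rules $S\to c\mid S^{N+1}bS^{N+1}$, with the $a$'s ignored. By its leaves we mean its $c$'s. The subtrees of a branching node are its *slots*. They have *offsets* $0,\dots,N$ on the left and $-N,\dots,0$ on the right. A slot is *checked* if its offset is in $\Theta$. A tree is *valid* if no checked slot begins with a bare $c$.

**Lemma 1.** *A string in $(a^*c\cup b)^*$ belongs to $L(G(N,\Theta))$ iff it has a valid tree. In particular, doubling occurrences of $a$ does not affect membership.*

*Proof.* Erasing the $a$'s from a derivation gives a valid tree. Conversely, the first slot of a node is never checked, so each $c$ begins at most one checked slot. Give one preceding $a$ to that slot, if there is such a slot, and generate the remaining $a$'s by $S\to aS$ at the leaf. ∎

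### 2.2 Walk Systems

A *walk system* has symbols $1,\dots,m$, where $m\ge3$, and sets of symbols $Z(\rho,\kappa)$ for $1\le\rho\le m$ and $1\le\kappa<m$. We require

$$\rho\in Z(\rho,\kappa)\iff\kappa<\rho. \tag{1}$$

A word $x=x_1\dots x_k$ of symbols has *gaps* $0,\dots,k$. Gap $i\ge1$ follows $x_i$ and has *label* $x_i$. Gap $0$ has no label.

We define phrases and chains together. A *$\rho$-chain* is a sequence of one or more $\rho$-phrases, each starting where the previous one ends. A *$\rho$-phrase* has a *head* position $j$ with $x_j=\rho$, and two sequences of gaps, its *left walk* and its *right walk*:

$$i_\rho\le i_{\rho+1}\le\dots\le i_m=j-1,\qquad j=i_0\le i_1\le\dots\le i_{\rho-1}.$$

The phrase starts at $i_\rho$, ends at $i_{\rho-1}$ and *covers* the symbols between these gaps. Two conditions must hold.

- **(W1)** For each symbol $\kappa\ne\rho$, either $i_\kappa=i_{\kappa-1}$, or the phrase has a *child* which is a $\kappa$-chain from $i_{\kappa-1}$ to $i_\kappa$.
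- **(W2)** For $1\le\kappa<m$, the gap $i_\kappa$ has a label, and this label is in $Z(\rho,\kappa)$.

Thus a phrase takes larger symbols as children on its left and smaller symbols on its right, in increasing order on each side. By (W2), only an $m$-phrase can start at gap $0$. The word is *accepted* if there is an $m$-chain from $0$ to $k$.

We call a word *admissible* if it begins with $m$, ends with $1$ or $2$, and has no two equal adjacent symbols.

### 2.3 Encoding a Walk System in Three Letters

Give $a,c,b$ the weights $0,1,-(2N+1)$. This is the count invariant of van Benthem [3] for the grammar $G(N,\Theta)$. Every tree has weight $1$. The *level* of an occurrence of $c$ is the weight of the string before it. The first and last leaves of a tree have the same level, which we call the level of the tree. In a tree of level $\lambda$, a slot with offset $d$ has level $\lambda+d$.

Every symbol will be represented by the same letter $b$, and symbols will be distinguished by levels. Put

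$$M=m^3,\qquad \lambda_i=M\big(3m^2(i-m)+i^2-m^2\big),\qquad N=-2\lambda_1 .$$

The numbers $\lambda_1<\dots<\lambda_m=0$ are multiples of $M$. They form a Sidon set: $\lambda_i+\lambda_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $i,j$.

Give each triple $(\rho,\kappa,\mu)$ of symbols with $\kappa<m$ a different number $\iota(\rho,\kappa,\mu)\in\{1,\dots,M-1\}$. Let $\zeta(\rho,\kappa,\mu)=\lambda_\kappa+\iota(\rho,\kappa,\mu)$, which lies strictly between $\lambda_\kappa$ and $\lambda_{\kappa+1}$. Define

$$\Omega=\{\zeta(\rho,\kappa,\mu)-\lambda_\mu:\text{ all triples}\},\qquad
\Theta=\{\zeta(\rho,\kappa,\mu)-\lambda_\rho:\ \mu\notin Z(\rho,\kappa)\}.$$

Both sets lie in $[-N,N]$ and contain no multiple of $M$.

For an admissible word $x$, the string $\mathrm{str}(x)$ has one $b$ for each symbol and a run of $c$'s for each gap. The $c$'s of a run have consecutive levels. Run $0$ begins at level $0$, and run $i\ge1$ begins at level $\lambda_{x_i}-N$. Run $i<k$ ends at level $\lambda_{x_{i+1}}+N$, and run $k$ ends at level $0$. These levels agree with the weights, and every run other than run $0$ contains all levels in $[-N,0]$.

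The $c$ of level $\nu$ in run $i\ge1$ is bare when $\nu-\lambda_{x_i}\in\Omega$. Every other $c$ is preceded by one $a$. Note that $\mathrm{str}(x)$ does not depend on the sets $Z(\rho,\kappa)$.

**Lemma 2.** *An admissible word $x$ is accepted iff $\mathrm{str}(x)\in L(G(N,\Theta))$.*

*Proof.* We show by induction on $i'-i>0$ that there is a $\rho$-chain from $i$ to $i'$ iff there is a valid tree of level $\lambda_\rho$ beginning in run $i$ and ending in run $i'$. The lemma then follows from Lemma 1.

Consider a tree whose root carries the $j$-th $b$, and let $\rho=x_j$. Its level is $\lambda_\rho$. In particular, any slot whose level is not among the $\lambda_\kappa$ is a leaf. Let $i_0=j$. Let $i_\kappa$ be the run in which the root's slot of level $\lambda_\kappa$ ends, taking the left slot for $\kappa\ge\rho$ and the right slot for $\kappa<\rho$.

Then $i_m=j-1$, and for $\kappa\neq\rho$ the slot of level $\lambda_\kappa$ begins in run $i_{\kappa-1}$. The slots of levels strictly between $\lambda_\kappa$ and $\lambda_{\kappa+1}$ are leaves in run $i_\kappa$, where we put $\lambda_0=-\infty$ and $\lambda_{m+1}=\infty$. If $\rho<m$, the tree has negative level and cannot begin in run $0$. So in all cases the gaps $i_1,\dots,i_{m-1}$ have labels.

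We claim that (W2) fails iff a checked slot of the root is a bare leaf. (All checked slots are leaves, since their levels are not multiples of $M$.) If $i_\kappa$ has label $\mu\notin Z(\rho,\kappa)$, then the slot of level $\zeta(\rho,\kappa,\mu)$ is checked and bare.

Conversely, suppose that a checked slot is bare. Let its run have label $\mu$, and let its offset be $d=\zeta(\rho',\kappa',\mu')-\lambda_{\rho'}$ with $\mu'\notin Z(\rho',\kappa')$. Then $\lambda_\rho+d-\lambda_\mu\in\Omega$. Reduction modulo $M$ shows that this element of $\Omega$ comes from the same triple. Therefore

$$\lambda_\rho+\lambda_{\mu'}=\lambda_{\rho'}+\lambda_\mu .$$

The Sidon property leaves two cases.

1. $\rho=\rho'$ and $\mu=\mu'$. The slot lies in run $i_{\kappa'}$, and (W2) fails there.
2. $\rho=\mu$ and $\rho'=\mu'$. By (1), $\kappa'\ge\rho'$, so $d>0$. The slot therefore lies in a run $i_\kappa$ with $\kappa\ge\rho$ and label $\rho$. Adjacent symbols are different, so $\kappa<m$. By (1), condition (W2) fails again.

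This proves the claim. By induction, a valid tree now gives a $\rho$-phrase from $i_\rho$ to $i_{\rho-1}$. Its two slots of offset $0$ are leaves or give $\rho$-chains, which together with this phrase form the required chain.

In the other direction, given a phrase, fill the slots belonging to its children by induction and all other slots by the leaves described above. Use leaves for the two slots of offset $0$ as well. All these leaves exist, by the ranges of the runs. The claim shows that the tree is valid. The trees of consecutive phrases in a chain share a leaf, and we join them by substituting the second tree for the last leaf of the first. This preserves validity. ∎

**The Form of the Encoded Strings.** Since $m\ge3$, we have $\lambda_2-\lambda_1+M\le\lambda_m-\lambda_{m-1}$. Hence every element of $\Omega$ is less than $\lambda_{m-1}+M-\lambda_1\le-\lambda_2$. Every run $i\ge1$ reaches level $\lambda_{x_i}-\lambda_2$. For $i<k$ this follows from $N=-2\lambda_1$, and for $i=k$ from $x_k\le2$.

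The part of $\mathrm{str}(x)$ from the $i$-th $b$ through the $c$ of this level is the same string for every $i$. Call it $p$, and put $q=ac$. All bare $c$'s lie within copies of $p$, so $\mathrm{str}(x)$ is a concatenation of copies of $p$ and $q$.

## 3 Simulating Context-Free Grammars

We say that a context-free grammar over $\{0,1\}$ is in *normal form* if all its rules are of the forms

$$A\to\sigma\qquad\text{and}\qquad A\to\sigma B_1\dots B_k\tau\quad(0\le k\le2),$$

where $\sigma,\tau$ are letters. Every context-free language over $\{0,1\}$ without the empty string has such a grammar. This is the quadratic double Greibach normal form (see [2, 5]). We call the second kind of rule *long*.

Fix a grammar $\Gamma$ in normal form with nonterminals $A_1,\dots,A_n$ and start symbol $A_1$. We will represent each input letter by a cell listing all the roles which a letter could play in any such grammar. A parse selects one role in each cell. The two end symbols of the cell collect the unused roles, and spacer cells between the letters allow a walk to count its children.

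### 3.1 Entries and Cells

The roles are called *entries*. They are divided into *classes*. Each entry has a left and a right *list* of classes, empty unless specified below. Here $\pi$ ranges over all possible normal form rules on $A_1,\dots,A_n$.

1. There are three *spacers* $s_0,s_1,s_2$, each forming a class by itself.
2. A long rule $\pi:A\to\sigma B_1\dots B_k\tau$ has a *closing entry* $K_\pi$, forming a class by itself. It *reads* $\tau$ and has left list $[B_1,1],s_1,\dots,[B_k,k],s_k$.
3. A rule $\pi$ with left side $A$ and first letter $\sigma$ has an *opening entry* in the class $[A,r]$ for $r=1,2$, and also for $r=3$ if $A=A_1$. These entries read $\sigma$. If $\pi$ is long, their right list is $s_0,K_\pi$.

Opening entries of rules outside $\Gamma$ are *disabled*, and all other entries are *enabled*. Spacers have *sort* $0$ and all other entries have sort $1$.

We add five symbols $g,\bot_1,\bot_0,\top_1,\top_0$ and number all symbols $1,\dots,m$ in the following order, keeping each class consecutive:

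$$g<\bot_1<\bot_0<s_0<\text{all }K_\pi<\text{all }[A,1]<s_1<\text{all }[A,2]<s_2<[A_1,3]<\top_1<\top_0 .$$

Each list is increasing. Left lists lie above their entry and right lists below it.

The word $C_j$ consists of $\top_j$, all entries of sort $j$ in increasing order, and $\bot_j$. We write $X^-$ for the symbol preceding the entry $X$ in this word. The *cell* of $X$ is $C_0$ if $X$ is a spacer, $C_1$ if $X$ reads $0$, and $C_1g$ if $X$ reads $1$. Define an injective homomorphism $e$ by

$$e(0)=C_0C_1,\qquad e(1)=C_0C_1g .$$

For nonempty $w$, the word $e(w)$ is admissible.

An *expansion* of an enabled entry is a concatenation of expansions of the classes in its left list, its own cell, and expansions of the classes in its right list. An expansion of a class is an expansion of any of its enabled entries. Induction on derivations and on expansions gives

$$\{C_0y:\ y\text{ is an expansion of }[A,r]\}=\{e(v):\ A\text{ derives the terminal string }v\text{ in }\Gamma\}. \tag{2}$$

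### 3.2 The Allowed Labels

Let $I_j$ consist of $\top_j$ and the entries of sort $j$. These labels are *inner*. The remaining labels are *outer*, and we divide them into $O_0=\{\bot_0\}$ and $O_1=\{\bot_1,g\}$.

A list of classes and an initial set $O$ determine a *schedule*. Its value at a symbol $\kappa$ is:

- $O$, if $\kappa$ is below all listed classes;
- $O_0\cup O_1$, if $\kappa$ belongs to a listed class and is not its largest entry;
- otherwise $O_j$, where $j$ is the sort of the last listed class whose entries are all at most $\kappa$.

For an entry $X$ of sort $j$, let $\mathrm{left}_X$ be the schedule of its left list with initial set $O_{1-j}$. Let $\mathrm{right}_X$ be the schedule of its right list whose initial set contains just the last symbol of its cell. If $X$ is disabled, let $\mathrm{right}_X$ be empty everywhere instead. Let $\mathrm{root}$ be the schedule of the one-class list $[A_1,3]$ with initial set $O_0$. Inspection of the lists shows:

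$$\text{the value of a schedule just below a listed class of sort }j\text{ is contained in }O_{1-j}. \tag{3}$$

The sets $Z(\rho,\kappa)$ are as follows. They satisfy (1).

| $\rho$ | left walk, $\rho\le\kappa<m$ | right walk, $\kappa<\rho$ |
|---|---|---|
| $g$ | $I_1$ if $\kappa=g$, otherwise $\{\bot_1\}$ | no such $\kappa$ |
| $\bot_j$ | $I_j$ | $\{\bot_j\}$ |
| entry $X$ | $\{X^-\}\cup\mathrm{left}_X(\kappa)$ | $\{X\}\cup\mathrm{right}_X(\kappa)$ |
| $\top_1$ | $O_0$ | $I_1$ |
| $\top_0$ | no such $\kappa$ | $I_0\cup\mathrm{root}(\kappa)$ |

### 3.3 Correctness of the Simulation

In $G(N,\Theta)$, a sentence can be substituted for any $c$. We must therefore exclude inputs in which a second sentence could begin. Call a nonempty binary string $w$ *safe* for $\Gamma$ if no string of $L(\Gamma)$, with its last letter deleted, occurs in $w$ after a nonempty prefix.

**Lemma 3.** *If $w$ is safe for $\Gamma$, then $e(w)$ is accepted iff $w\in L(\Gamma)$.*

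*Proof.* Suppose that $w\in L(\Gamma)$. Any entry $X$ by itself is a phrase, whose walks stay at the labels $X^-$ and $X$. Such phrases can be taken as children by $\top_j$ and by $\bot_j$. Thus every nonempty proper prefix of $C_j$ is a $\top_j$-phrase, and every nonempty proper suffix is a $\bot_j$-phrase. Such a suffix of $C_1$ followed by $g$ is a $g$-phrase.

By (2), $e(w)$ is $C_0$ followed by an expansion of $[A_1,3]$. Give each entry used in this expansion the children prescribed by its lists. In addition, give it the two remaining parts of its cell as its last left child and its first right child. Its walks follow the schedules. Finally, the first $\top_0$ takes as children the rest of its $C_0$ and the phrase for the whole expansion. So $e(w)$ is accepted.

For the converse, call a $\top_0$-phrase *full* if its right walk meets an outer label. In the first three steps below we consider only phrases of $e(w)$ which have no full phrase among their proper descendants. For phrases which are not themselves full, the possible end points are:

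| phrase | label at its start | label at its end |
|---|---|---|
| $g$ | in $I_1$ | $g$ |
| $\bot_j$ | in $I_j$ | $\bot_j$ |
| entry $X$ of sort $j$ | $X^-$, or in $O_{1-j}$ | $X$, or in $O_j$ |
| $\top_j$ | in $O_{1-j}$ (or gap $0$, for $j=0$) | in $I_j$ |

For the start of $\top_0$, this holds because the phrase starts immediately before its head. The two sets in each row are disjoint, so every child is a single phrase.

*Step 1: unused entries.* By the table, no left child of an entry $X$ starts at label $X^-$, and no right child ends at label $X$. An entry phrase with two inner end points therefore has no children and covers one symbol. Only entry phrases can have two inner end points, and only entry phrases can have two outer end points.

A $\bot_j$-phrase has no right child, because such a child would start at an inner label. All its left children have inner end points. It therefore covers a suffix of $C_j$. A $\top_j$-phrase has no left child, because a $\top_0$-phrase cannot start in $O_0$. Unless it is full, all its right children have inner end points, and it covers a prefix of $C_j$.

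A $g$-phrase has a $\bot_1$-child. It has no other child, since that child would start and end at label $\bot_1$. So it covers a suffix of $C_1g$.

*Step 2: an entry phrase with two outer end points covers an expansion of its entry.* We use induction on length. Let the entry be $X$, of sort $j$. It is enabled, since its right walk ends at an outer label.

The left walk stays at outer labels until it reaches $X^-$, after which it has no more children. The only symbol above $X$ whose phrase can end at $X^-$ is $\top_j$. Thus the last left child covers the part of the cell before $X$.

The right walk leaves label $X$ and never returns to it. No entry below $X$ can start at label $X$. Hence the first right child has symbol $g$, $\bot_1$ or $\bot_0$, and it ends at that same label. The schedule forces this to be the last symbol of the cell of $X$. By Step 1, the head and these two children cover exactly the cell of $X$.

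All other children have two outer end points, so they are entry phrases. A child of sort $j'$ leads from $O_{1-j'}$ to $O_{j'}$. At an entry outside the listed classes, the schedule requires the same one of $O_0,O_1$ before and after the step, so there is no child. Across a listed class of sort $j'$, the walk must pass from $O_{1-j'}$ to $O_{j'}$, by (3). It takes a child from this class and cannot take a second one. The induction hypothesis completes the step.

*Step 3: a full phrase covers $e(v)$ for some $v\in L(\Gamma)$.* As long as its right walk stays in $I_0$, it passes single entries of its own $C_0$. The first child reaching an outer label is a $\bot_0$-phrase or a spacer phrase. In the latter case the spacer has no left child, and the argument of Step 2 shows that its only right child is a $\bot_0$-phrase. In both cases the walk reaches the end of its own $C_0$.

The label $\bot_0$ is not allowed at the end of the walk, so there is another child. Labels in $I_1$ are never allowed. This child must therefore be an entry phrase from $O_0$ to $O_1$, and the schedule $\mathrm{root}$ forces its class to be $[A_1,3]$. No later symbol of the right walk has a phrase starting in $O_1$, so this is the last child. Now apply Step 2 and (2).

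*Step 4: the accepting chain.* Suppose that an accepting chain for $e(w)$ contains, at any depth, a full phrase whose head is not the first symbol. A shortest such phrase has no full descendant. By Step 3, some $e(v)$ with $v\in L(\Gamma)$ occurs in $e(w)$ after a nonempty prefix. The symbol $\top_0$ marks the beginning of each encoded letter, so $v$ without its last letter occurs in $w$ after a nonempty prefix. This contradicts safety.

The last phrase of the accepting chain ends at an outer label and is therefore full. Its head must then be the first symbol. So it covers all of $e(w)$ and has no full descendant. Step 3 gives $w\in L(\Gamma)$. ∎

We collect what has been proved.

**Theorem 1.** *For every $n$ there is a homomorphism $h_n:\{0,1\}^*\to\{a,b,c\}^*$, computable in time polynomial in $n$, with the following properties.*

1. *For every normal form grammar $\Gamma$ with $n$ nonterminals there is a rigid grammar $G_\Gamma=G(N,\Theta)$, of size polynomial in $n$, such that for every $w$ which is safe for $\Gamma$,*
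$$w\in L(\Gamma)\iff ac\,h_n(w)\in L(G_\Gamma).$$
2. *There is a string $p=bu$, with $u\in\{c,ac\}^*$, such that for $q=ac$ and some $i,j\ge1$,*
$$h_n(0)\in q\{p,q\}^*,\qquad h_n(1)=h_n(0)\,q^ip\,q^j .$$

*Proof.* For $d=0,1$, define $h_n(d)$ by $\mathrm{str}(e(d))=q\,h_n(d)$. In a run following symbol $1$ or $2$, no $c$ of positive level is bare. Cutting the runs between encoded letters just after level $0$ therefore gives $\mathrm{str}(e(w))=q\,h_n(w)$. Part 1 follows from Lemmas 2 and 3, since $m=O(n^3)$ and $N=O(m^6)$. Part 2 follows from the form of the encoded strings in Sect. 2.3, with $i=N+\lambda_1$ and $j=\lambda_2-\lambda_1$. Neither $e$ nor $\mathrm{str}$ depends on the rules of $\Gamma$. ∎

## 4 Limits on Learning 3-Letter Rigid Grammars

### 4.1 Comparing Two Hypotheses

Part 2 of Theorem 1 allows us to give the same three letters a second set of types, under which they generate a regular set of encoded strings.

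**Lemma 4.** *Let $z\in\{0,1\}^*$, $\alpha=a\,h_n(z0)$ and $\beta=a\,h_n(z1)$. One can construct a rigid grammar $G_z$ over $\{a,b,c\}$ with*
$$L(G_z)=q\,\beta\beta\alpha\,\{\alpha,\beta\alpha\}^* .$$

*Proof.* Write $h_n(z0)=y_1\dots y_k$ with each factor in $\{p,q\}$, and write $p=bu_1\dots u_\ell$ with $u_1,\dots,u_\ell\in\{a,c\}$. We have $\beta=\alpha q^ipq^j$. Define, in this order,

$$T_\alpha=t\backslash t,\qquad U=t/T_\alpha,\qquad T_\beta=t\backslash U,\qquad T_q=(U/T_\beta)/T_\beta,$$

$$T_p=\langle T_\alpha T_q^{\,i};\ T_q^{\,j};\ T_\beta\rangle,\qquad T_a=\langle\ ;\ T_{y_1}\dots T_{y_k};\ T_\alpha\rangle,$$

$$T_c=T_a\backslash T_q,\qquad T_b=\langle\ ;\ T_{u_1}\dots T_{u_\ell};\ T_p\rangle .$$

Assign $T_a,T_b,T_c$ to $a,b,c$. Their functor paths end, respectively, in

$$T_\alpha,\ t;\qquad T_\beta,\ U,\ t;\qquad U/T_\beta,\ U,\ t .$$

Since $T_\alpha\neq U$ and $T_\beta\ne U/T_\beta$, the only types lying on more than one path are $U$ and $t$. It follows successively that the types $T_a,T_c,T_q,T_p,T_\alpha,T_\beta$ each belong to exactly one string, namely $a,c,q,p,\alpha,\beta$.

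The strings of type $U$ are therefore $q\beta\beta$ and the strings $s\beta$ with $s$ of type $t$. The strings of type $t$ are the strings $s\alpha$ with $s$ of type $U$ or $t$. This gives the stated language. ∎

To keep the other grammar fixed, we use Greibach's theorem [6]. There is a context-free language $L_0\subseteq\Delta^+$ such that, from a grammar for any context-free language $L$, one can construct a homomorphism $\varphi$ with $y\in L\iff\varphi(y)\in L_0$ for all nonempty $y$.

**Theorem 2.** *There is a rigid grammar $H$ over $\{a,b,c\}$ such that it is undecidable, given a rigid grammar $G$ over $\{a,b,c\}$, whether $L(G)\subseteq L(H)$. This holds even for the grammars $G_z$, whose languages are regular.*

*Proof.* Code the symbols of $\Delta\cup\{\#\}$ by distinct strings of equal length in $\{00,01\}^+$. A *record* is a string

$$1110\ \mathrm{code}(x_0\#x_1)\ 0d\qquad(x_0,x_1\in\Delta^*,\ d\in\{0,1\}),$$

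and $d$ is its *bit*. In a sequence of records, $1110$ occurs exactly at the beginnings of records.

Consider a sequence of records whose bits form a string in $110\{0,10\}^*$. From each record after the third which has bit $0$, select its own $x_1$ if the preceding record has bit $1$, and its own $x_0$ otherwise. Let $L_1$ consist of those sequences which have just three records, or whose selected strings concatenate to a member of $L_0$.

The selection is a finite-state transduction, so $L_1$ is context-free. Fix a normal form grammar $\Gamma$ for $L_1$, with $n$ nonterminals, and let $H=G_\Gamma$.

Now let a context-free language $L\subseteq\{0,1\}^*$ be given. Construct $\varphi$, and put

$$z=1110\ \mathrm{code}(\varphi(0)\#\varphi(1))\ 0,\qquad W=z1\,z1\,z0\,\{z0,\ z1\,z0\}^* .$$

The selected strings of the members of $W$ with more than three records concatenate to exactly the strings $\varphi(y)$ with $y\in\{0,1\}^+$. Hence $W\subseteq L_1$ iff $\{0,1\}^+\subseteq L$.

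Every string of $L_1$, even with its last letter deleted, begins with two records of bit $1$ followed by $1110$. In a member of $W$ this can occur only at the beginning. So all members of $W$ are safe for $\Gamma$.

The strings of $L(G_z)$ are the strings $ac\,h_n(w)$ for $w\in W$, with some $a$'s doubled. By Lemma 1 and Theorem 1,

$$L(G_z)\subseteq L(H)\iff W\subseteq L_1\iff\{0,1\}^+\subseteq L .$$

The last condition is undecidable for context-free languages. ∎

Following Angluin [1], call a finite set $D\subseteq L$ *characteristic* for a 3-letter rigid language $L$ if every 3-letter rigid language containing $D$ contains $L$. Equivalently, $L$ is the least language in the class containing the sample $D$.

Every such $L$ has a characteristic set. Otherwise we could forever alternate between choosing a language which contains the strings chosen so far but not all of $L$, and choosing a string of $L$ outside that language. Finite elasticity [8] says that no such infinite sequence exists.

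**Corollary 1.** *For 3-letter rigid grammars $G$:*

1. *There is no computable function $f$ such that $L(G)$ always has a characteristic set of strings of length at most $f(|G|)$.*
2. *The set of pairs $(D,G)$ such that $D$ is characteristic for $L(G)$ is not recursively enumerable.*

*Proof.* If $D$ is characteristic for $L(G)$, then $L(G)\subseteq L(H)$ iff $D\subseteq L(H)$, which can be tested. Given $f$, we could take for $D$ all strings of $L(G)$ of length at most $f(|G|)$. Given an enumeration, we could wait for a pair $(D,G)$ to appear. Either possibility contradicts Theorem 2. ∎

The corollary concerns what a sample forces. It does not exclude that a particular learner guesses the right language from a shorter sample.

### 4.2 Predicting Membership

A class of grammars is *polynomially predictable* if it can be PAC-learned with arbitrary hypotheses which can be evaluated in polynomial time. The learner receives strings drawn from an arbitrary unknown distribution, labeled by membership in the target language. With probability at least $1-\delta$ it must produce a hypothesis of error at most $\varepsilon$. Its time must be polynomial in $1/\varepsilon$, $1/\delta$ and given bounds on the target size and the string length.

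Kearns and Valiant [9] proved that if deterministic finite automata over $\{0,1\}$ are polynomially predictable, then Blum integers can be factored and RSA can be inverted in probabilistic polynomial time. We give a prediction-preserving reduction in the sense of Pitt and Warmuth [10].

**Theorem 3.** *If 3-letter rigid grammars are polynomially predictable, then so are context-free grammars given in normal form, and so are finite automata over $\{0,1\}$. In particular, 3-letter rigid grammars are not polynomially predictable unless Blum integers can be factored in probabilistic polynomial time.*

*Proof.* For $w=\sigma_1\dots\sigma_k$, put $\hat w=110\,\sigma_10\,\sigma_20\cdots\sigma_k0\,000$. Given a normal form grammar $\Gamma$ with at most $n$ nonterminals, we construct a normal form grammar $\Gamma'$ for $\{\hat w:w\in L(\Gamma)\}$.

Replace $A\to\sigma$ by $A\to\sigma0$. Replace each long rule $A\to\sigma B_1\dots B_k\tau$ by $A\to\sigma A'0$ and $A'\to0B_1\dots B_k\tau$, with a new nonterminal $A'$. Add a new start symbol $S$ and the rules $S\to1S'0$, $S'\to1S''0$ and $S''\to0A_10$. By adding unused nonterminals, make their number a fixed polynomial $n'$ in $n$.

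Every $\hat w$ is safe for $\Gamma'$, because $11$ occurs in it only at the beginning. Hence

$$w\in L(\Gamma)\iff ac\,h_{n'}(\hat w)\in L(G_{\Gamma'}).$$

The map $w\mapsto ac\,h_{n'}(\hat w)$ is computable in polynomial time without knowing $\Gamma$, and $G_{\Gamma'}$ has polynomial size. Apply this map to the examples, run the predictor for rigid grammars, and compose its hypothesis with the same map. The error is unchanged.

Finally, the nonempty strings accepted by a finite automaton have a normal form grammar of polynomial size. Use one nonterminal for each pair of states, generating the nonempty strings which lead from the first state to the second. Its rules give the strings of length one or two directly, and remove the first and last letters of longer strings. The start symbol receives the rules of all pairs consisting of the initial state and a final state. The label of the empty string can be memorized separately. ∎

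### 4.3 Inclusion for Two Letters

It remains to show that Theorem 2 needs all three letters. We use Seginer's description [11, Theorem 1 and Sects. 2.2 and 3.3]. An infinite 2-letter rigid language is generated by rules

$$S\to\tau\mid S^l\sigma S^r,\qquad l+r\ge1,$$

which can be read off the grammar. Here $\tau$ and $\sigma$ are strings, obtained from the two letters by repeatedly replacing one member of the pair by a concatenation of both. In particular, they form a basis of the free group on $a,b$.

**Theorem 4.** *Language inclusion is decidable for 2-letter rigid grammars.*

*Proof.* We decide whether $L\subseteq L'$. This is immediate if either language is finite. Otherwise let their parameters be $\tau,\sigma,l,r$ and $\tau',\sigma',l',r'$.

If $l+r=1$, then up to reversal $L=\tau\sigma^*$. The exponents $k$ with $\tau\sigma^k\in L'$ form a unary context-free language. This language is effectively regular, so we can test whether it contains every $k$.

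Let $l+r\ge2$. In the free group put $\eta=\tau^l\sigma\tau^{r-1}$, and define $\eta'$ likewise. Write $[s]$ for the letter count of $s$. The strings of $L$ have counts $[\tau]+k[\eta]$ with $k\ge0$. For $k=0$ and $k=1$ the only strings are $\tau$ and $\eta\tau$. The same holds for $L'$. Each of $[\eta]$ and $[\eta']$ has nonnegative coprime coordinates, since $\eta$ and $\eta'$ are members of bases.

Suppose that $L\subseteq L'$. Then $[\eta]$ is a multiple of $[\eta']$, and so equals it. The sum of its coordinates exceeds $|\tau|$, because $l+r\geq2$. Hence $\tau\in L'$ forces $\tau=\tau'$, and then $\eta\tau\in L'$ forces $\eta=\eta'$. We test these two equalities and may assume that they hold.

The elements $\eta_i=\tau^i\eta\tau^{-i}$, for $i\in\mathbb Z$, freely generate a subgroup. Each string of $L$ equals $\eta_{i_1}\cdots\eta_{i_k}\tau$ for a unique sequence of integers. Indeed, substitution in the rules shows that these sequences form the least set $\Lambda(l,r)$ which contains the empty sequence and contains

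$$(v_0+0)\cdots(v_{l-1}+(l-1))\ \ 0\ \ (v'_{r-1}-(r-1))\cdots(v'_0-0)$$

whenever it contains all the $v_i$ and $v'_i$. Here $v+d$ means that $d$ is added to every term of $v$. Thus $L\subseteq L'$ iff $\Lambda(l,r)\subseteq\Lambda(l',r')$.

Each of these sets is closed under concatenation, by induction using $v_0$ or $v_0'$. Consequently, replacing a zero parameter by $1$ does not change the set, and we may assume that all four parameters are positive. The set $\Lambda(l,r)$ grows with $l$ and $r$. For $i>0$, it contains the sequence $(i,0)$ iff $i<l$, and the sequence $(0,-i)$ iff $i<r$. Inclusion therefore holds iff $l\le l'$ and $r\le r'$. ∎

## 5 Conclusion

Three is the least number of letters for which inclusion of rigid languages is undecidable. These languages remain identifiable in the limit, but a learner cannot in general compare two hypotheses or verify that its hypothesis is the least one which the sample allows. If factoring Blum integers is hard, it also cannot predict membership in polynomial time under every distribution, even with negative examples.

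The grammars $G(N,\Theta)$ behind these results have a single primitive type, and two of their letters have the types $t$ and $t/t$. The simulation depends on the third letter taking many arguments on both sides. Extensions of Seginer's algorithm may therefore still be possible under restrictions on the direction or the number of arguments. Our proof does not settle whether equivalence of 3-letter rigid grammars is decidable.
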